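\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\sign}{\operatorname{sign}}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Minimax optimal convolutional image classifiers from a single pass of stochastic gradient descent\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We study binary classification of images when the a posteriori probability follows a hierarchical max-pooling model. An over-parametrized convolutional network is trained on the logistic loss by stochastic gradient descent with constant step size. Each observation is used once, and there is no projection, penalty, averaging or validation step. The sign of the last iterate is shown to attain the minimax rate of convergence, without logarithmic factors, simultaneously for every smoothness $p\ge1$ and every margin condition. The constants do not depend on the size of the images. The proof relates the last iterate to a tempered posterior distribution and bounds the error of this posterior at all scales at once.

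\section{Introduction}

\subsection{Scope of the paper}

Most rates of convergence known for convolutional neural networks (CNNs) concern exact minimizers of an empirical risk. Kohler, Krzy\.zak and S\"anger (2024) obtained a rate for a network trained by stochastic gradient descent (SGD). In a $(p,C)$--smooth hierarchical max-pooling model, the excess misclassification probability of their classifier is at most of order
\begin{equation}\label{old}
(\log n)^2\cdot n^{-\min\{\frac{p}{4p+8},\frac18\}},
\end{equation}
and the exponent is free of the image dimension. The rate is far from optimal, however. The method also needs to know the parameters of the model, projects the weights after each step, and makes more than $e^{2n^{1.5}}$ passes through the data.

We show that one pass is enough if the output layers and the initialization are chosen differently, and that the resulting rate is the best possible.

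\subsection{Pattern recognition}

Let $\X=[0,1]^{d_1\times d_2}$ be the set of grey scale images, and let $(X,Y)$, $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ in $\X\times\{-1,1\}$. Put
\[
\eta(x)=\PROB\{Y=1|X=x\},\qquad m(x)=2\eta(x)-1 .
\]
The Bayes classifier is $f^*=\sign(m)$. A classifier $\hat C_n$, built from the $n$ observations and independent randomness, has excess risk
\begin{equation}\label{excess}
\Ex(\hat C_n)=\PROB\{\hat C_n(X)\ne Y\}-\PROB\{f^*(X)\ne Y\}
=\EXP\big\{|m(X)|\,1_{\{\hat C_n(X)\ne f^*(X)\}}\big\}.
\end{equation}
We describe the noise in the labels by
\[
\psi(\tau)=\EXP\big\{|m(X)|\,1_{\{|m(X)|\le\tau\}}\big\}
\qquad\text{and}\qquad Q=\PROB\{0<\eta(X)<1\}.
\]
One always has $\psi(\tau)\le\tau$. By a margin condition we mean any nondecreasing upper bound on $\psi$ on $(0,1/2]$. Such bounds follow from Tsybakov's condition
\begin{equation}\label{tsy}
\PROB\{0<|m(X)|\le\tau\}\le A\tau^\alpha\qquad(0<\tau\le1/2)
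\end{equation}
and from the condition
\begin{equation}\label{kks}
\PROB\left\{\max\left\{\frac{\eta(X)}{1-\eta(X)},\frac{1-\eta(X)}{\eta(X)}\right\}>n^{1/4}\right\}\ge1-n^{-1/4}.
\end{equation}
Assuming (\ref{kks}) for all $n$, Kohler, Krzy\.zak and S\"anger (2024) improve (\ref{old}) to its square.

\subsection{Main results}

We define a classifier by exactly $n$ steps of SGD. In the $(p,C)$--smooth hierarchical max-pooling model of level $l$, and for every distribution of $X$, it satisfies
\begin{equation}\label{main}
\Ex(\hat C_n)\le c\cdot\inf_{0<\tau\le1}\left\{\psi(\tau)+\frac1{n\,\tau^{1+4/p}}\right\},
\end{equation}
where $c$ depends only on $p$, $C$ and $l$. Its definition involves none of $p$, $C$, $l$ and $\psi$. For each margin condition we prove a matching lower bound. The table compares the result with Theorem 2 of Kohler, Krzy\.zak and S\"anger (2024).

\begin{center}
\renewcommand{\arraystretch}{1.5}
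\begin{tabular}{lll}
&earlier result&this paper\\\hline
SGD steps&more than $n^2e^{2n^{1.5}}$&$n$\\
subnetworks&more than $e^{2n^{1.5}}$&$\lceil e^{n^{2/3}\log n}\rceil$\\
no margin condition&$(\log n)^2\,n^{-\min\{\frac p{4p+8},\frac18\}}$&$n^{-\frac p{2p+4}}$\\
(\ref{tsy})&&$n^{-\frac{p(1+\alpha)}{p(2+\alpha)+4}}$\\
(\ref{kks}) for the given $n$&&$n^{-\frac{5p+4}{8p+16}}$\\
(\ref{kks}) for all $n$&$(\log n)^4\,n^{-\min\{\frac p{2p+4},\frac14\}}$&$n^{-1}$
\end{tabular}
\end{center}

In the last line $n$ subnetworks suffice. In general the number of subnetworks remains superpolynomial, so we do not claim a polynomial time algorithm. Our outer weights start exponentially close to zero. All weights are updated, but as in the earlier work the analysis relies on the outer weights selecting among randomly initialized subnetworks.

\subsection{Discussion of related results}

The hierarchical max-pooling model is due to Kohler, Krzy\.zak and Walter (2022), who obtained $n^{-p/(2p+4)}$ up to logarithms for a least squares CNN. For minimizers of the empirical logistic risk, Kohler and Langer (2025) proved the exponent in (\ref{old}), and the results of Zhang, Shi and Zhou (2024) give the exponent $p/(2p+8)$.

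The exponent under (\ref{tsy}) goes back to Audibert and Tsybakov (2007). Zhang, Shi and Zhou (2025) identified it as the minimax exponent for compositions of smooth functions and maxima. They attain it up to logarithms with ReLU networks and the hinge loss, and exactly with a specially constructed estimate. Both estimates are empirical risk minimizers. Adaptation to the margin has been achieved in other models by aggregation (Lecu\'e (2007)) and by a data-dependent choice of temperature (Catoni (2007)). Thus the first two exponents in the last column are known benchmarks. The new point is that one untuned pass of SGD attains them exactly, together with the whole bound (\ref{main}).

Other results for gradient methods include Kohler, Krzy\.zak and Walter (2024), who treat an average-pooling model, and Zhou et al.\ (2026), who show that deep networks reach the optimal rates of kernel methods. We take the idea of running many truncated random CNNs in parallel from Kohler, Krzy\.zak and S\"anger (2024).

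Several further ideas in the proofs are borrowed. Gradient descent on products of weights is known to act multiplicatively, see Va\v skevi\v cius, Kanade and Rebeschini (2019), Amid and Warmuth (2020) and Ghai, Lu and Hazan (2022). Lemma \ref{le2} is a finite analogue of an invariance property of Poisson weights (Bolthausen and Sznitman (1998)) and of the Poisson functional representation (Li and El Gamal (2018)).

Tempered posteriors converge under a prior mass condition alone (Zhang (2006), Bhattacharya, Pati and Yang (2019)). These are bounds of $L_2$ type. Under (\ref{tsy}) they lead to the exponent $p(1+\alpha)/((p+2)(2+\alpha))$, which is suboptimal for every $\alpha>0$. Lemmas \ref{le3} and \ref{le4}, which we have not found in the literature, avoid this loss. The proof of Lemma \ref{le3} changes one observation at a time, as in the contraction principle of Ledoux and Talagrand (1991).

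The approximation rate in Lemma \ref{le7} is that of Yarotsky (2018), Kohler and Langer (2021) and Siegel (2023). For versions with bounded weights see Ou, Schenkel and B\"olcskei (2024), Nagler and Langer (2026) and Nagler (2026). We prove the version we need from known devices: a multiscale expansion as in Siegel (2023), bit extraction (Bartlett, Maiorov and Meir (1998)) with ternary digits as in Ou, Schenkel and B\"olcskei (2024), the squaring network of Yarotsky (2017), and the use of medians from Lu et al.\ (2021).

\subsection{Notation}

We write $\sigma(z)=z_+=\max\{z,0\}$ and use $\sign(0)=1$. Truncation at height $1/2$ is denoted by $Tz=\max\{-1/2,\min\{1/2,z\}\}$, and we set
\[
m^*=Tm .
\]
Inequalities between functions are meant at every point of $\X$. For a probability measure $\nu$ we abbreviate $\int u\,d\nu$ by $\nu(u)$. The logistic loss is $\varphi(z)=\log(1+e^{-z})$.

\subsection{Outline}

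Section \ref{se2} gives an error bound for one pass of SGD with arbitrary random base networks. Section \ref{se3} applies it to CNNs and states the lower bound. All proofs are in Section \ref{se4}.

\section{A general result}\label{se2}

A \emph{base network} consists of a topology from some countable set and a weight vector for this topology. It computes a function $F:\X\to\R$, jointly continuous in the input and the weights. Let $\mu$ be a distribution on base networks.

A random \emph{subnetwork} is generated as follows. Draw $J$ with $\PROB\{J=j\}=2^{-j-1}$ for $j\ge0$, and then draw $F_1^-,F_1^+,\dots,F_J^-,F_J^+$ independently from $\mu$. The subnetwork computes
\begin{equation}\label{sub}
h=TH_J,\quad\text{where}\quad H_0=0,\quad H_j=\min\{F_j^+,\max\{F_j^-,H_{j-1}\}\}.
\end{equation}
Generate $K$ subnetworks, independently of each other and of the data. Let $\vartheta_k^{(0)}$ be the vector of all weights of the $k$-th one, and let $h_{k,\vartheta}$ be the function which it computes when these weights are replaced by $\vartheta$. Our network is
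\[
f_\theta(x)=\sum_{k=1}^Kv_k\,w_k\,h_{k,\vartheta_k}(x),\qquad\theta=(v_k,w_k,\vartheta_k)_{k=1,\dots,K}.
\]
The outer weights start at
\[
v_k^{(0)}=w_k^{(0)}=\delta\cdot k^{-16}
\]
for some $\delta>0$. All weights are then trained with step size $2$:
\begin{equation}\label{sgd}
\theta^{(i)}=\theta^{(i-1)}-2\cdot\nabla_\theta\,\varphi\big(Y_i\,f_{\theta^{(i-1)}}(X_i)\big)\qquad(i=1,\dots,n).
\end{equation}
The gradient is evaluated by the chain rule, with a fixed convention for $\nabla_\vartheta h_{k,\vartheta}$ at points of nondifferentiability. We set
\[
\hat C_n=\sign(f_{\theta^{(n)}})\qquad\text{and}\qquad
\hat m_n=\frac{f_{\theta^{(n)}}}{\sum_kv_k^{(n)}w_k^{(n)}} .
\]

\begin{theorem}\label{th1}
Let $K\ge2$. Assume that $\Lambda\ge1$ satisfies
\begin{equation}\label{lip}
|h_{k,\vartheta}(x)-h_{k,\vartheta_k^{(0)}}(x)|\le\Lambda\|\vartheta-\vartheta_k^{(0)}\|_1
\quad\text{and}\quad\|\nabla_\vartheta h_{k,\vartheta}(x)\|_1\le\Lambda
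\end{equation}
for all $k$, all $x\in\X$ and all $\vartheta$ with $\|\vartheta-\vartheta_k^{(0)}\|_1\le1$, and let $0<\delta\le4^{-n}/\Lambda$. Both $\Lambda$ and $\delta$ may depend on the initial subnetworks. Put
\[
N(t)=\log\frac2{\mu\{m-2t\le F\le m-t\}\cdot\mu\{m+t\le F\le m+2t\}} .
\]
There is an absolute constant $c_1$ such that for all $t\in(0,1/8]$ and $s\in(0,1/4]$
\begin{equation}\label{th1a}
\EXP\big(|\hat m_n(X)-m^*(X)|-2t\big)_+\le
\Delta:=c_1\frac{N(t)}{n\,t}+\frac{64}K\exp\big(2N(s)+nQs^2\big)
\end{equation}
and
\begin{equation}\label{th1b}
\Ex(\hat C_n)\le\psi(8t)+4\Delta .
\end{equation}
\end{theorem}

\noindent\textbf{Remark 1.}
The estimate does not depend on $t$. So (\ref{th1a}) says, for all $t$ at once, that errors larger than $2t$ are governed by the cost of approximating $m$ to accuracy $t$. Each margin condition singles out one scale $t$, which explains why no tuning is needed.

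\medskip
\noindent\textbf{Remark 2.}
Each feature of the construction has its own role in the proof. Because of the products $v_kw_k$, SGD weights a subnetwork by its squared likelihood. The decay $k^{-16}$ lowers the effective power of the likelihood from $2$ to $1/16$. Finally, (\ref{sub}) allows any subnetwork to be clipped to a band around $m^*$, at a cost in probability which does not depend on the subnetwork.

\section{Image classification using deep convolutional neural networks}\label{se3}

\subsection{Convolutional neural networks}

A CNN with depth $L$, with $r$ channels and with filter size $M\le\min\{d_1,d_2\}$ has the single input channel $o^{(0)}_{(i,j),1}=x_{i,j}$. For $u=1,\dots,L$, $b=1,\dots,r$ and each pixel $(i,j)$ it computes
\[
o^{(u)}_{(i,j),b}=\sigma\Big(\sum_a\sum_{t_1,t_2=0}^{M-1}\vartheta^{(u)}_{t_1,t_2,a,b}\;o^{(u-1)}_{(i+t_1,j+t_2),a}+\vartheta^{(u)}_b\Big).
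\]
Here $a$ runs over the channels of layer $u-1$, and positions outside the image contribute zero. The output is
\[
F(x)=\max\Big\{\sum_{b=1}^r\vartheta^{(L+1)}_b\,o^{(L)}_{(i,j),b}\;:\;1\le i\le d_1-M+1,\ 1\le j\le d_2-M+1\Big\}.
\]

\subsection{Definition of the estimate}\label{se32}

Let $L$, $r$ and $M'$ be independent, each taking the value $j\in\N$ with probability $2^{-j}$. Let $\mu$ be the distribution of the CNN with depth $L$, with $r$ channels, with filter size $\min\{M',d_1,d_2\}$ and with independent standard normal weights. Generate $K$ subnetworks as in Section \ref{se2}, let $D_k$ be the number of weights of the $k$-th one, and put
\begin{equation}\label{Lambda}
\Lambda=\max_{k\le K}\big(2+\|\vartheta_k^{(0)}\|_1\big)^{2D_k},\qquad\delta=4^{-n}/\Lambda .
\end{equation}
Any smaller $\delta>0$ may be used as well. The classifier $\hat C_n$ is obtained from (\ref{sgd}). In the chain rule, the derivative of a maximum or minimum is that of the first argument attaining it. This also covers $\sigma$ and $T$.

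\subsection{Main result}

\begin{definition}
Let $q=\lceil p\rceil-1$. A function $g:\R^4\to\R$ is $(p,C)$--smooth if it is $q$ times continuously differentiable and each partial derivative of order $q$ is H\"older continuous with exponent $p-q$ and constant $C$ for the Euclidean norm.
\end{definition}

The next definition restates the model of Kohler, Krzy\.zak and Walter (2022) in recursive form.

\begin{definition}
The only hierarchical function of level $0$ is the identity on $[0,1]$. A function on $[0,1]^{2^k\times2^k}$ is hierarchical of level $k\ge1$ if it has the form
\[
f(x)=g\big(f_1(x^{[1]}),\dots,f_4(x^{[4]})\big)
\]
with $g:\R^4\to[0,1]$ and hierarchical functions $f_1,\dots,f_4$ of level $k-1$. Here $x^{[1]},\dots,x^{[4]}$ are the quadrants of $x$, with pixel $(1,1)$ in the first and pixel $(2^k,2^k)$ in the last.

Let $l\ge1$ and $2^l\le\min\{d_1,d_2\}$. The function $\eta$ satisfies a $(p,C)$--smooth hierarchical max-pooling model of level $l$ if $\eta(x)$ is the maximum of one hierarchical function of level $l$ over all $2^l\times2^l$ windows contained in $x$, and all functions $g$ involved are $(p,C)$--smooth.
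\end{definition}

\begin{theorem}\label{th2}
Let $p\ge1$, $C>0$ and $l\in\N$. There are constants $c_2,c_3$, depending only on $p$, $C$ and $l$, with the following property. If $\eta$ satisfies a $(p,C)$--smooth hierarchical max-pooling model of level $l$, if $n\ge2$ and if
\begin{equation}\label{K}
K\ge n\cdot\exp\big(c_2\,(nQ)^{2/(p+2)}\big),
\end{equation}
then the classifier of Section \ref{se32} satisfies
\begin{equation}\label{th2eq}
\Ex(\hat C_n)\le c_3\cdot\inf_{0<\tau\le1}\left\{\psi(\tau)+\frac1{n\,\tau^{1+4/p}}\right\}.
\end{equation}
In particular the following holds with some $c_4=c_4(p,C,l)$.
\begin{itemize}
\item[a)] Without further assumptions, $\Ex(\hat C_n)\le c_4\,n^{-\frac p{2p+4}}$.
\item[b)] If (\ref{tsy}) holds with $A>0$ and $\alpha\ge0$, then $\Ex(\hat C_n)\le c_4(1+A)\,n^{-\frac{p(1+\alpha)}{p(2+\alpha)+4}}$.
\item[c)] If (\ref{kks}) holds for the given sample size, then $\Ex(\hat C_n)\le c_4\,n^{-\frac{5p+4}{8p+16}}$.
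\item[d)] If (\ref{kks}) holds for all sample sizes, then (\ref{K}) reduces to $K\ge n$, and $\Ex(\hat C_n)\le c_4/n$.
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 3.}
The choice $K=\lceil\exp(n^{2/3}\log n)\rceil$ satisfies (\ref{K}) for $n\ge n_0(p,C,l)$. For smaller $n$, (\ref{th2eq}) is trivial once $c_3\ge n_0$. This gives one classifier for which (\ref{main}) holds for all $p$, $C$, $l$ and $n\ge2$. The expected number of weights of a subnetwork is bounded by an absolute constant. Hence in case d), training with $K=n$ takes $O(n^2d_1d_2)$ operations on real numbers in expectation.

\medskip
The next theorem shows that (\ref{th2eq}) is sharp under every margin condition.

\begin{theorem}\label{th3}
For $p\ge1$ there is $C_0=C_0(p)$ such that the following holds for all $C\ge C_0$, $l\ge1$ and $d_1,d_2\ge2^l$. Let $\Psi$ be nondecreasing on $(0,1/2]$ with $0\le\Psi(\tau)\le\tau$. For every $n$ and every, possibly randomized, classifier $\tilde C_n$ there is a distribution of $(X,Y)$ in the $(p,C)$--smooth hierarchical max-pooling model of level $l$ with $\psi\le\Psi$ on $(0,1/2]$ and
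\[
\Ex(\tilde C_n)\ge\frac1{512}\inf_{0<\tau\le1/2}\left\{\Psi(\tau)+\frac1{n\,\tau^{1+4/p}}\right\}.
\]
It can be chosen such that $|m(X)|\in\{\tau_0,1\}$ almost surely for some $\tau_0\in(0,1/2]$.
\end{theorem}

\noindent\textbf{Remark 4.}
Take $\Psi(\tau)=\tau$, $\min\{\tau,A\tau^{1+\alpha}\}$, $n^{-1/4}\tau$ and $0$. By the last assertion of Theorem \ref{th3}, the resulting distributions satisfy the assumptions of a), b), c) and d), respectively. So all four rates are minimax for $C\ge C_0$. A method which makes $o(n)$ stochastic gradient steps sees $o(n)$ observations and therefore misses the rate in a). In this sense the number of steps is of optimal order too.

\section{Proofs}\label{se4}

\subsection{Proof of Theorem \ref{th1}}

Fix $t\in(0,1/8]$ and $s\in(0,1/4]$. We may assume that $N(t)$ and $N(s)$ are finite. Let $\Pi$ be the distribution of the function $h$ in (\ref{sub}). The functions $h_k=h_{k,\vartheta_k^{(0)}}$ are then i.i.d.\ with distribution $\Pi$. Put $\beta=1/16$, and for $h:\X\to[-1/2,1/2]$ define
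\begin{gather*}
\LL(h)=\prod_{i=1}^n\big(1+Y_ih(X_i)\big),\qquad W(h)=\frac{\LL(h)^\beta}{\Pi(\LL^\beta)},\\
G(h)=\int\big(|h-m^*|-2t\big)_+\,d\PROB_X .
\end{gather*}
Up to the factor $2^n$, $\LL(h)$ is the likelihood of the labels under the hypothesis $m=h$. So $W$ is the density of a tempered posterior. The functional $G$ takes values in $[0,1]$, is convex, and is $1$-Lipschitz for the supremum norm.

\subsubsection{From stochastic gradient descent to a tempered posterior}

\begin{lemma}\label{le1}
All weights $v_k^{(n)}=w_k^{(n)}$ are positive, and
\[
G(\hat m_n)\le16\sum_{k=1}^K\rho_k\,G(h_k)+4^{-n},\quad\text{where}\quad
\rho_k=\frac{(W(h_k)/k)^{32}}{\sum_{j=1}^K(W(h_j)/j)^{32}} .
\]
\end{lemma}

\begin{proof}
Put $\xi=4^n\delta^2\Lambda^2$, so that $\xi\le4^{-n}\le1/(4n)$. Write $h_k^{(i)}=h_{k,\vartheta_k^{(i)}}$ and
\[
\gamma_i=\frac2{1+\exp(Y_if_{\theta^{(i-1)}}(X_i))}\in(0,2).
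\]
Step $i$ adds $\gamma_iY_i\nabla_\theta f_{\theta^{(i-1)}}(X_i)$ to the weights. It therefore preserves $v_k=w_k$, and
\begin{equation}\label{mult}
w_k^{(i)}=w_k^{(i-1)}\cdot\big(1+\gamma_iY_ih_k^{(i-1)}(X_i)\big).
\end{equation}
The last factor lies in $(0,2)$. Thus $0<w_k^{(i)}\le2^i\delta k^{-16}$ and $|f_{\theta^{(i)}}|\le\xi$ for $i\le n$. It follows that $|\gamma_i-1|\le\tanh(\xi/2)\le\xi/2$.

As long as $\|\vartheta_k^{(i-1)}-\vartheta_k^{(0)}\|_1\le1$, assumption (\ref{lip}) gives $\|\vartheta_k^{(i)}-\vartheta_k^{(i-1)}\|_1\le2\cdot4^{i-1}\delta^2\Lambda$. The sum of these bounds over $i\le n$ is at most $2\xi/(3\Lambda)<1$. By induction they hold for all $i\le n$, and (\ref{lip}) yields
\begin{equation}\label{lazy}
\|h_k^{(i)}-h_k\|_\infty\le2\xi/3 .
\end{equation}
Consequently $\|\gamma_ih_k^{(i-1)}-h_k\|_\infty\le\xi/4+2\xi/3\le\xi$. Since $1+Y_ih_k(X_i)\ge1/2$, the last factor in (\ref{mult}) equals $1+Y_ih_k(X_i)$ times a number in $[1-\frac1{2n},1+\frac1{2n}]$. Multiplying over $i$ we get
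\[
\frac12\le\frac{w_k^{(n)}}{\delta k^{-16}\LL(h_k)}\le2 .
\]
As $\LL^2$ is proportional to $W^{32}$, the numbers $\hat\rho_k=(w_k^{(n)})^2/\sum_j(w_j^{(n)})^2$ satisfy $\hat\rho_k\le16\rho_k$. Now $\hat m_n=\sum_k\hat\rho_kh_k^{(n)}$, so the claim follows from (\ref{lazy}) and the properties of $G$.
\end{proof}

\begin{lemma}\label{le2}
Let $\EXP_0$ denote expectation over $h_1,\dots,h_K$ for fixed data. Then
\[
\EXP_0\sum_{k=1}^K\rho_k\,G(h_k)\le16e\cdot\Pi(WG)+\frac{4\,\Pi(W^2)}K .
\]
\end{lemma}

\begin{proof}
Let $Z$ be the maximum of $W(h_j)/j$ over the even $j\le K$. For odd $k$, the function $h_k$ is independent of $Z$, and
\[
\rho_k\le\min\left\{1,\Big(\frac{W(h_k)}{kZ}\Big)^{32}\right\}\le\min\left\{1,\Big(\frac{W(h_k)}{kZ}\Big)^2\right\}.
\]
For $y>0$ we have $\sum_{k\ge1}\min\{1,y^2/k^2\}\le\int_0^\infty\min\{1,y^2/u^2\}\,du=2y$. Hence
\begin{equation}\label{odd}
\EXP_0\Big\{\sum_{k\text{ odd}}\rho_kG(h_k)\,\Big|\,Z\Big\}\le\min\{1,\,2\,\Pi(WG)/Z\}.
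\end{equation}
The number of even $j\le K$ with $j<y$ is at least $\min\{y,K\}/2-1$. Moreover $\min\{y,K\}\ge y-y^2/(4K)$ and $\Pi(W)=1$. So for $0<z\le z_0:=2K/\Pi(W^2)$,
\[
\PROB_0\{1/Z\ge z\}\le\exp\Big(-\sum_{j\text{ even}}\Pi\{j<zW\}\Big)
\le\exp\Big(1-\tfrac12\Pi(\min\{zW,K\})\Big)\le e^{1-z/4}.
\]
The expectation of (\ref{odd}) is therefore at most
\[
2\,\Pi(WG)\int_0^{z_0}e^{1-z/4}\,dz+e^{1-z_0/4}\le8e\cdot\Pi(WG)+\frac4{z_0},
\]
where we used $e^{1-y}\le1/y$. The same argument works with even and odd interchanged. Adding the two bounds proves the lemma.
\end{proof}

\subsubsection{The error of the tempered posterior}

Call a pair $(F^-,F^+)$ a \emph{$t$-band} if $m-2t\le F^-\le m-t$ and $m+t\le F^+\le m+2t$. Given a $t$-band, write
\[
h'=\min\{TF^+,\max\{TF^-,h\}\}.
\]
The next lemma shows that replacing $h$ by $h'$ increases the expected logarithm of $\Pi(\LL^\beta)$, by an amount that pays for the error $G$.

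\begin{lemma}\label{le3}
Let $a=t/192$. For every $t$-band,
\[
\EXP\log\int\LL(h)^\beta e^{naG(h)}\,\Pi(dh)\le\EXP\log\int\LL(h')^\beta\,\Pi(dh).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be any probability measure on functions $h:\X\to[-1/2,1/2]$, and write $\ell(h)=(1+Yh(X))^\beta$.

In the \emph{first step} we show
\begin{equation}\label{step1}
\EXP\log\frac{\nu(\ell(h))}{\nu(\ell(h'))}\le-\frac t{96}\,\nu(G).
\end{equation}
Condition on $X=x$ and suppress the argument $x$. By $\log z\le z-1$ and the concavity of $z\mapsto z^\beta$,
\begin{equation}\label{lin}
\log\frac{\nu(\ell(h))}{\nu(\ell(h'))}\le\beta\int(h-h')\,\frac{Y\,u_Y(h)}{1+Yh'}\,\nu(dh),
\qquad u_y(h)=\frac{(1+yh')^\beta}{\nu((1+yh')^\beta)} .
\end{equation}
All values $h'$ lie in $[TF^-,TF^+]$, an interval of length at most $4t$. The map $z\mapsto\log(1+yz)$ is $2$-Lipschitz on $[-1/2,1/2]$. As $8t\beta=t/2$, it follows that
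\[
e^{-t/2}\le u_y(h)\le e^{t/2}\qquad(y=\pm1).
\]
Suppose that $h>h'$. Then $h'=TF^+<1/2$, which implies $h'\ge F^+\ge m+t$. Using $1\pm h'\le3/2$ we obtain
\begin{align*}
\EXP\Big\{\frac{Y\,u_Y(h)}{1+Yh'}\,\Big|\,X=x\Big\}
&=\frac{1+m}{2(1+h')}\,u_1(h)-\frac{1-m}{2(1-h')}\,u_{-1}(h)\\
&\le\frac12\Big(1-\frac{2t}3\Big)e^{t/2}-\frac12\Big(1+\frac{2t}3\Big)e^{-t/2}\\
&=\Big(\tanh\frac t2-\frac{2t}3\Big)\cosh\frac t2\;\le\;-\frac t6 .
\end{align*}
By symmetry this conditional expectation is at least $t/6$ if $h<h'$. So the right-hand side of (\ref{lin}) has conditional expectation at most $-\frac t{96}\nu(|h-h'|)$. From $|h'-m^*|\le2t$ we get $|h-h'|\ge(|h-m^*|-2t)_+$. Integration over $x$ gives (\ref{step1}).

In the \emph{second step} we insert the factor $e^{aG}$. We have $\ell(h)/\nu(\ell)\le3^\beta\le4/3$ and $e^{aG}-1\le\frac32aG$. Thus
\[
\log\frac{\nu(\ell\,e^{aG})}{\nu(\ell)}\le\frac{\nu(\ell\cdot(e^{aG}-1))}{\nu(\ell)}\le2a\,\nu(G)=\frac t{96}\,\nu(G).
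\]
Together with (\ref{step1}) this yields
\begin{equation}\label{step2}
\EXP\log\nu\big(\ell(h)e^{aG(h)}\big)\le\EXP\log\nu\big(\ell(h')\big).
\end{equation}

In the \emph{third step} we treat the observations one at a time. Put $\ell_j(h)=(1+Y_jh(X_j))^\beta$ and
\[
\Phi_i=\EXP\log\int\prod_{j\le i}\big(\ell_j(h)e^{aG(h)}\big)\prod_{j>i}\ell_j(h')\;\Pi(dh)\qquad(i=0,\dots,n).
\]
For $i\ge1$, condition on all observations except the $i$-th. Let $\nu$ have a $\Pi$-density proportional to $\prod_{j<i}(\ell_j(h)e^{aG(h)})\prod_{j>i}\ell_j(h')$. This measure does not depend on $(X_i,Y_i)$, so (\ref{step2}) gives $\Phi_i\le\Phi_{i-1}$. Hence $\Phi_n\le\Phi_0$, which is the assertion.
\end{proof}

\begin{lemma}\label{le4}
We have $\EXP\,\Pi(WG)\le192\,N(t)/(nt)$.
\end{lemma}

\begin{proof}
Given $J\ge1$, the variable $J-1$ has the distribution of $J$. Also, $T$ commutes with minima and maxima. So with probability $1/2$ the function (\ref{sub}) has the form $\min\{TF^+,\max\{TF^-,h\}\}$ with independent $h\sim\Pi$ and $F^\pm\sim\mu$. The pair $(F^-,F^+)$ is a $t$-band with probability $2e^{-N(t)}$. Let $\mu_t$ be its conditional distribution given this event. Then
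\[
\Pi(\LL^\beta)\ge e^{-N(t)}\int\!\!\int\LL(h')^\beta\,\Pi(dh)\,d\mu_t .
\]
Take logarithms, apply Jensen's inequality to $\mu_t$, take expectations and use Lemma \ref{le3} for each band. This gives
\[
\EXP\log\Pi(\LL^\beta)\ge-N(t)+\EXP\log\Pi(\LL^\beta e^{naG}),
\]
that is, $\EXP\log\Pi(We^{naG})\le N(t)$. By Jensen's inequality for $W\,d\Pi$ we have $na\,\Pi(WG)\le\log\Pi(We^{naG})$, and the claim follows.
\end{proof}

\begin{lemma}\label{le5}
We have $\EXP\,\Pi(W^2)\le\exp(2N(s)+nQs^2)$.
\end{lemma}

\begin{proof}
For functions $h,g$ with values in $[-1/2,1/2]$,
\begin{equation}\label{ratio}
\EXP\Big\{\frac{1+Yh(X)}{1+Yg(X)}\,\Big|\,X\Big\}=1+\frac{(h-g)(m-g)}{1-g^2}(X).
\end{equation}
Put $R(h)=\LL(h)/\LL(m^*)$. Since $(h-m^*)(m-m^*)\le0$, we get $\EXP R(h)\le1$ for every $h$.

Let $\mathcal A=\{h:T(m-2s)\le h\le T(m+2s)\}$. A subnetwork belongs to $\mathcal A$ if $J\ge1$ and its last pair is an $s$-band. Hence $\Pi(\mathcal A)\ge e^{-N(s)}$. Let $h\in\mathcal A$. Where $|m|=1$ we have $h=m^*$, because $s\le1/4$. Where $h>m^*$ we have $m\le m^*<h\le m+2s$, and symmetrically where $h<m^*$. So $(m^*-h)(m-h)\le4s^2\,1_{\{|m|<1\}}$, and (\ref{ratio}) gives
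\[
\EXP R(h)^{-1}\le\exp\big(\tfrac{16}3nQs^2\big)\qquad(h\in\mathcal A).
\]
Since $4\beta=1/4$, Jensen's inequality now yields $\EXP\{\Pi(R^{2\beta})^2\}\le\Pi(\EXP R^{1/4})\le1$ and
\[
\EXP\{\Pi(R^\beta)^{-4}\}\le\Pi(\mathcal A)^{-4}\sup_{h\in\mathcal A}\EXP R(h)^{-1/4}\le\exp\big(4N(s)+\tfrac43nQs^2\big).
\]
It remains to apply the Cauchy--Schwarz inequality to $\Pi(W^2)=\Pi(R^{2\beta})\cdot\Pi(R^\beta)^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
The left-hand side of (\ref{th1a}) equals $\EXP G(\hat m_n)$. By Lemmas \ref{le1}, \ref{le2}, \ref{le4} and \ref{le5} it is at most
\[
256e\cdot\frac{192\,N(t)}{nt}+\frac{64}K\exp\big(2N(s)+nQs^2\big)+4^{-n}.
\]
As $N(t)\ge\log2$, the last term is at most $N(t)/(nt)$. This proves (\ref{th1a}).

By Lemma \ref{le1}, $\hat C_n=\sign(\hat m_n)$. If $\hat C_n(x)\ne f^*(x)$ and $|m(x)|>8t$, then
\[
|\hat m_n(x)-m^*(x)|-2t\ge|m^*(x)|-2t\ge|m(x)|/2-2t\ge|m(x)|/4 .
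\]
So (\ref{th1b}) follows from (\ref{excess}) and (\ref{th1a}).
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

We have to verify (\ref{lip}) and to bound $N(t)$. In this subsection all constants in $O(\cdot)$ depend only on $p$, $C$ and $l$.

\subsubsection{Lipschitz property of the networks}

\begin{lemma}\label{le6}
Let $\vartheta,\bar\vartheta$ be weight vectors for the same CNN topology of depth $L$, and let $B\ge1$. Assume that in both vectors the weights entering each channel, including its bias, have $\ell_1$ norm at most $B$, and that the same holds for the output weights. Then
\[
\|F_\vartheta-F_{\bar\vartheta}\|_\infty\le B^L\|\vartheta-\bar\vartheta\|_1,
\]
and each partial derivative of $F_\vartheta(x)$ given by the chain rule is at most $B^L$ in absolute value.
\end{lemma}

\begin{proof}
By induction the values in layer $u$ are bounded by $B^u$. Regard the output as layer $L+1$. Let $e_u$ be the largest difference between corresponding values of the two networks in layer $u$, and let $\epsilon_u$ be the $\ell_1$ distance between their weights in this layer. Since $\sigma$ and the maximum are $1$-Lipschitz, $e_u\le Be_{u-1}+B^{u-1}\epsilon_u$. With $e_0=0$ this gives $e_{L+1}\le B^L\sum_u\epsilon_u$.

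The derivative of a value in layer $u$ with respect to a weight of the same layer is bounded by $B^{u-1}$. Each later layer multiplies this bound by at most $B$.
\end{proof}

Apply the lemma with $B=2+\|\vartheta_k^{(0)}\|_1$ to the base networks of the $k$-th subnetwork, whose depths are at most $D_k$. The operations in (\ref{sub}) increase neither of the two bounds. As $D_kB^{D_k}\le B^{2D_k}$, the number $\Lambda$ in (\ref{Lambda}) satisfies (\ref{lip}).

\subsubsection{Approximation error}

It is convenient to describe narrow ReLU networks as programs. A \emph{program} has $O(1)$ real registers, which initially hold the inputs or zero. An instruction overwrites one register by $y$ or by $\sigma(y)$, where $y$ is an affine function of the registers with coefficients of size $O(1)$. The instructions form a fixed list, and one register holds the output at the end.

\begin{lemma}\label{le7}
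Let $g:\R^4\to[0,1]$ be $(p,C)$--smooth and let $0<\epsilon\le1$. There is a program with $O(\epsilon^{-2/p})$ instructions whose output lies in $[0,1]$ and differs from $g$ by at most $\epsilon$ on $[0,1]^4$.
\end{lemma}

\begin{proof}
In the \emph{first step} we collect three subroutines. Note that absolute values, minima and maxima take $O(1)$ instructions, and that adding or multiplying by $2^i$ takes $O(i+1)$ instructions.

\emph{(i) Integer parts.} Let $0\le k\le U$ be integers, and let $y\in[0,2^{U+1})$ have fractional part at most $8/9$. For $i=U,U-1,\dots,k$ compute
\[
b=\min\{1,\sigma(9(y-2^i)+1)\}=1_{\{y\ge2^i\}}
\]
and replace $y$ by $y-2^ib$. What remains is the original $y$ modulo $2^k$. So $\lfloor y/2^k\rfloor$ is obtained with $O((U+1)^2)$ instructions.

\emph{(ii) Tables.} Any function $\Gamma$ on $\{0,\dots,4^u-1\}$ with integer values of size $O(1)$ can be computed with $O(2^u)$ instructions. Such a function is a constant plus a sum of $O(1)$ functions with values in $\{0,1\}$, so we may assume that $\Gamma$ takes only these values. Use (i) to write the argument as $a2^u+b$ with $0\le a,b<2^u$. The constants
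\[
y_j=\sum_{i=0}^{2^u-1}2\,\Gamma(j2^u+i)\,3^{-i-1}\qquad(0\le j<2^u)
\]
lie in $[0,1]$. Compute $y=\sum_j\sigma(y_j-|a-j|)=y_a$. Then, for $i=0,\dots,2^u-1$, compute $d=\sigma(3y-1)-\sigma(3y-2)$, add $\sigma(d-|b-i|)$ to the output, and replace $y$ by $3y-2d$. In round $i$ we have $y\le1/3$ if $\Gamma(a2^u+i)=0$ and $y\ge2/3$ otherwise, so $d=\Gamma(a2^u+i)$. The differences $a-j$ and $b-i$ are kept in registers which decrease by one in each round. Hence all coefficients are bounded.

\emph{(iii) Products.} Let $\lambda_i$ be the $i$-th iterate of $y\mapsto1-|2y-1|$. Then $y-\sum_{i=1}^I4^{-i}\lambda_i(y)$ differs from $y^2$ by at most $4^{-I}$ on $[0,1]$ (Yarotsky (2017), proof of Proposition 2). Use $yz=(|y+z|/2)^2-(|y-z|/2)^2$ and clip intermediate results to $[-1,1]$. In this way $O(I)$ instructions give a product of $O(1)$ numbers from $[-1,1]$ with error $O(4^{-I})$.

In the \emph{second step} we expand $g$ with bounded integer coefficients. For $j\ge0$ and $\mathbf a\in\{0,\dots,2^j\}^4$ let
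\[
\Omega_{j,\mathbf a}=\{z\in\R^4:\|2^jz-\mathbf a\|_\infty\le1\}.
\]
For $j\ge1$ this cube is contained in $\Omega_{j-1,\lfloor\mathbf a/2\rfloor}$. Let $S_{j,\mathbf a}$ be the Taylor polynomial of $g$ of degree $q=\lceil p\rceil-1$ at $2^{-j}\mathbf a$. It satisfies $|g-S_{j,\mathbf a}|=O(2^{-jp})$ on $\Omega_{j,\mathbf a}$. Starting from $P_{-1,\mathbf 0}=0$, define coefficients $b_{j,\mathbf a,\mathbf e}$ and polynomials $P_{j,\mathbf a}$ recursively by
\begin{align}
S_{j,\mathbf a}(z)-P_{j-1,\lfloor\mathbf a/2\rfloor}(z)&=2^{-jp}\sum_{\|\mathbf e\|_1\le q}b_{j,\mathbf a,\mathbf e}\,(2^jz-\mathbf a)^{\mathbf e},\label{coef}\\
P_{j,\mathbf a}(z)-P_{j-1,\lfloor\mathbf a/2\rfloor}(z)&=2^{-jp}\sum_{\|\mathbf e\|_1\le q}\lfloor b_{j,\mathbf a,\mathbf e}\rfloor\,(2^jz-\mathbf a)^{\mathbf e},\label{round}
\end{align}
where $\mathbf e\in\N_0^4$. Subtracting these equations shows that $|g-P_{j,\mathbf a}|=O(2^{-jp})$ on $\Omega_{j,\mathbf a}$, with a constant independent of $j$. So the left-hand side of (\ref{coef}) is $O(2^{-jp})$ on $\Omega_{j,\mathbf a}$; for $j=0$ this uses $|g|\le1$. All norms on the polynomials of degree at most $q$ on $[-1,1]^4$ are equivalent. Therefore $b_{j,\mathbf a,\mathbf e}=O(1)$.

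In the \emph{third step} we evaluate the expansion. Fix $U\in\N$ and let $z\in[0,1]^4$. For $i\in\{0,\dots,8\}$ put $y=2^Uz+(i/9)\cdot(1,1,1,1)$. Call $i$ good if all four coordinates of $y$ have fractional part at most $8/9$. Each coordinate excludes at most one $i$, so at least five values of $i$ are good.

Let $i$ be good. For $j=0,\dots,U$ we proceed as follows, reusing the registers. Compute $\mathbf a_j=\lfloor y/2^{U-j}\rfloor$ by (i). These vectors satisfy $\mathbf a_{j-1}=\lfloor\mathbf a_j/2\rfloor$ and $z\in\Omega_{U,\mathbf a_U}\subseteq\Omega_{j,\mathbf a_j}$. Encode $\mathbf a_j$ as a four-digit number in base $2^{j+1}$, and look up the integers $\lfloor b_{j,\mathbf a_j,\mathbf e}\rfloor$ by (ii) with $u=2j+2$. Evaluate (\ref{round}) by (iii) with $I=\lceil Up\rceil$, after rescaling these integers by a constant, and add the result to a running sum. The final sum equals $P_{U,\mathbf a_U}(z)$, and hence $g(z)$, up to an error $O(2^{-Up})$. The number of instructions is
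\[
\sum_{j=0}^UO\big(4^j+(U+1)^2\big)=O(4^U).
\]
Run this program for all nine values of $i$, take the median of the results by means of minima and maxima, and clip it to $[0,1]$. At least five results are accurate, so the error is $O(2^{-Up})$ for every $z\in[0,1]^4$. It is at most $\epsilon$ for some $U$ with $2^U=O(\epsilon^{-1/p})$.
\end{proof}

\subsubsection{The probability of a good initialization}

\begin{lemma}\label{le8}
Under the assumptions of Theorem \ref{th2}, $N(t)=O(t^{-4/p})$ for $0<t\le1/4$.
\end{lemma}

\begin{proof}
Every function $g$ in the model has Lipschitz constant $O(1)$. For $p=1$ this holds by definition. For $p>1$, the Taylor polynomial of $g$ at any point $z$ is $O(1)$ on $z+[-1,1]^4$, so its coefficients are $O(1)$, and these include the gradient.

Let $f$ be the hierarchical function defining $\eta$. Replace each of its $(4^l-1)/3$ functions $g$ by the program of Lemma \ref{le7}. If $e_k$ is the largest error at level $k$, then $e_0=0$ and $e_k\le\epsilon+O(e_{k-1})$. Choose $\epsilon$ as a small multiple of $t$. For either sign we obtain a program with $O(t^{-2/p})$ instructions which approximates $2f-1\pm3t/2$ within $t/4$.

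A CNN with filter size $2^l$ can run this program on all windows at once. A register $y$ is stored in two channels as $\sigma(y)$ and $\sigma(-y)$. The first layer copies the pixels of the window into separate channels. Each later layer carries out one instruction and uses only the filter entries with $t_1=t_2=0$. The output weights read off the output register. Maximization over the windows does not increase the error. This gives a CNN $F_{\bar\vartheta}$ with
\[
\|F_{\bar\vartheta}-(m\pm3t/2)\|_\infty\le t/4 .
\]
It has depth $L=O(t^{-2/p})$, $r=O(1)$ channels, and $D=O(L)$ weights, all of size $O(1)$.

Lemma \ref{le6} applies with some $B=O(1)$ to all $\vartheta$ with $\|\vartheta-\bar\vartheta\|_\infty\le1$. So if $\|\vartheta-\bar\vartheta\|_\infty\le\zeta:=t/(4DB^L)$, then $t\le\pm(F_\vartheta-m)\le2t$. Under $\mu$ the required topology has probability at least $2^{-L-r-2^l}$. The normal density is bounded below on bounded sets, so given the topology, the weights fall into this cube with probability at least $e^{-O(D)}\zeta^D$. Hence
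\[
-\log\mu\{t\le\pm(F-m)\le2t\}=O\big(L\cdot(L+\log(1/t))\big)=O(t^{-4/p}),
\]
where we used $\log(1/t)=O(t^{-2/p})$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th2}}

Put $s=\frac14\max\{1,nQ\}^{-p/(2p+4)}$. By Lemma \ref{le8} there is $c_2$ with
\[
2N(s)+nQs^2\le c_2+c_2\,(nQ)^{2/(p+2)}.
\]
Under (\ref{K}) the second term of $\Delta$ is thus $O(1/n)$. For $t=\tau/8$ the first term is $O(\tau^{-1-4/p}/n)$, again by Lemma \ref{le8}. Now (\ref{th1b}) gives (\ref{th2eq}).

For a), use $\psi(\tau)\le\tau$ and $\tau=n^{-p/(2p+4)}$.

For b), use $\psi(\tau)\le A\tau^{1+\alpha}$ and $\tau=\frac12n^{-p/(p(2+\alpha)+4)}$.

For c), we may assume $n\ge81$. If $|m(X)|\le1/2$, the maximum in (\ref{kks}) is at most $3\le n^{1/4}$. Hence $\psi(\tau)\le n^{-1/4}\tau$ for $\tau\le1/2$, and we take $\tau=\frac12n^{-3p/(8p+16)}$.

For d), let $n\to\infty$ in (\ref{kks}). This shows that $\eta(X)\in\{0,1\}$ almost surely. So $Q=0$ and $\psi(1/2)=0$. \hfill$\Box$

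\subsection{Proof of Theorem \ref{th3}}

We embed the usual hypercube construction for Assouad's method (cf.\ Audibert and Tsybakov (2007)) into the model. Fix infinitely differentiable functions with values in $[0,1]$ as follows.
\begin{itemize}
\item $\chi$ on $\R$ equals $0$ on $(-\infty,0]$, the identity on $[1/4,3/4]$, and $1$ on $[1,\infty)$.
\item $g_0$ on $\R^4$ has compact support, vanishes when its last argument is zero, equals $1/2$ on $[1/4,3/4]^4$, and equals $1$ at $z_0=(1,1,1,1)$.
\item $\phi$ on $\R^4$ is supported in $(-1,1)^4$ and has $\phi(0)=1$.
\end{itemize}
Let $\tau\in(0,1/2]\cup\{1\}$ and $D=\lceil\tau^{-1/p}\rceil$. Divide $[1/4,3/4]^4$ into $D^4$ equal cubes with centers $z_1,\dots,z_{D^4}$. For $\omega\in\{-1,1\}^{D^4}$ put
\[
g_\omega(z)=g_0(z)+\frac\tau2\sum_{j=1}^{D^4}\omega_j\,\phi\big(4D(z-z_j)\big)\in[0,1].
\]
The derivatives of order $q$ of the second term are bounded by a constant times $\tau D^q$, and their Lipschitz constants by a constant times $\tau D^{q+1}$. As $\tau D^p\le2^p$, both $g_\omega$ and $z\mapsto\chi(z^{(1)})$ are $(p,C_0)$--smooth for some $C_0=C_0(p)$.

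Use $g_\omega$ for all functions of level one, and $z\mapsto\chi(z^{(1)})$ at all higher levels. This defines a function $\eta_\omega$ in the model. Let $x_j$ be the image with the values $z_j$ on the pixels $\{1,2\}^2$ and zeros elsewhere. In every window of $x_j$ other than the one starting at $(1,1)$, the pixel in relative position $(2,2)$ is zero, so such a window contributes $0$ to the maximum. Consequently
\[
\eta_\omega(x_0)=1,\qquad\eta_\omega(x_j)=\frac{1+\omega_j\tau}2\quad(j\ge1).
\]
Let $X$ take each of the values $x_1,\dots,x_{D^4}$ with probability $u\le D^{-4}$, and the value $x_0$ otherwise. By (\ref{excess}), the excess risk under $\omega$ is at least $u\tau\sum_{j\ge1}\PROB_\omega\{\tilde C_n(x_j)\ne\omega_j\}$. Suppose that changing one coordinate of $\omega$ changes the distribution of the sample by at most $1/2$ in total variation. Then each of these probabilities has average at least $1/4$ over $\omega$, so for some $\omega$
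\begin{equation}\label{assouad}
\Ex(\tilde C_n)\ge D^4u\tau/4 .
\end{equation}

Let $\varrho>0$ be the infimum in the theorem and put $V(\tau)=\tau^{-1-4/p}/n$.

If $V(1/2)\ge\varrho/2$, then $\varrho\le64/n$. Take $\tau=1$, $D=1$ and $u=1/(2n)$. Here $|m(X)|=1$ almost surely, and the total variation distance is at most $nu=1/2$. So (\ref{assouad}) gives the lower bound $1/(8n)\ge\varrho/512$.

Otherwise choose $\tau<1/2$ with $V(\tau)=\varrho/2$. Then $\Psi(\tau)\ge\varrho/2$. Take
\[
u=\min\left\{\frac{\Psi(\tau)}{\tau D^4},\frac1{8n\tau^2}\right\}\le D^{-4}.
\]
The function $\psi$ vanishes below $\tau$ and equals $D^4u\tau\le\Psi(\tau)$ on $[\tau,1/2]$. Thus $\psi\le\Psi$. For neighboring $\omega$ the Kullback--Leibler divergence between the distributions of the sample is
\[
nu\tau\log\frac{1+\tau}{1-\tau}\le4nu\tau^2\le\frac12 ,
\]
so by Pinsker's inequality the total variation distance is at most $1/2$. Now (\ref{assouad}) gives the lower bound $\min\{\Psi(\tau),V(\tau)\}/32=\varrho/64$. \hfill$\Box$

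\end{document}
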